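\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\qed}{\hfill$\Box$}

\title{Tight D-link Bounds for Mapping Halo on PERCS\\ under Direct Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the PERCS network, every two supernodes are joined by $n_d$ global links, called D-links.
For the periodic Halo pattern under direct routing, Chakaravarthy et al.\ obtained a D-link throughput
of $20n_d$ GB/s on $P\times Q$ grids, where $32$ divides $P$ and $Q\ge64$ is a power of two.
They asked whether $4\times4$ blocks can give $40n_d$.
We answer this question and determine the optimal D-link throughput, over all mappings, for all their grids except $32\times512$.
It is $32n_d$, $160n_d/3$, $80n_d$ or $160n_d$ GB/s, depending on the system size.
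On the exceptional grid it is $80n_d$ or $160n_d$.
More generally, consider $k$ supernodes of $S$ processors and a grid whose sides are at least $2\sqrt S$.
We show that the optimal number of grid edges between the busiest pair of supernodes is $\Theta(1+\sqrt S/k)$.
It is $(8+o(1))\sqrt S/k$ when both sides are $\omega(\sqrt S)$ and $k=o(\sqrt S)$.
\end{abstract}

\section{Introduction}
PERCS is a two-level network whose processors are grouped into fully connected supernodes.
Under direct routing, the traffic between two supernodes uses only the D-links that join them.
A mapping of tasks to processors should therefore keep this traffic small for every pair of supernodes.

For the Halo pattern (the two-dimensional five-point stencil), Bhatele et al.~\cite{bhatele} cut the task grid into
blocks and placed them sequentially or at random.
Chakaravarthy et al.~\cite{source} introduced \emph{perfect colorings} of the blocks, in which two supernodes
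share at most one pair of adjacent blocks. Their main result (Lemma 4.1 of \cite{source}) gives such a coloring,
called the mod-coloring, for $8\times8$ blocks. It yields a D-link throughput of $20n_d$ GB/s.
They left open whether $4\times4$ blocks, and hence $40n_d$ GB/s, are possible.
Placement and routing were later studied for the related dragonfly networks~\cite{prisacari,jain},
but we know of no better guarantee for this problem.

Two other lines of work are close to ours.
A perfect coloring is a harmonious coloring of the block grid with equal color classes.
Without the balance condition, Edwards and McDiarmid~\cite{em} showed that the number of colors needed is asymptotic to the
counting bound for bounded-degree fragmentable graphs, which include grids.
That counting bound itself limits every perfect coloring (Section~\ref{principles}).
Work on balanced partitioning minimizes the total boundary~\cite{cm} or the largest boundary of a part~\cite{steurer}.
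Neither objective controls how a boundary is shared among the other parts.

{\bf Our contributions.}
We give each supernode one large core and some thin pieces of the walls that separate other cores.
This leads to the following results.
\begin{itemize}
\item We find the optimal D-link throughput on all but one of the grids treated in \cite{source}
(Theorem~\ref{exact}). The gain over the mod-coloring is a factor between $1.6$ and $8$.
Up to the largest machine size of $512$ supernodes, the new mappings are strictly better on these grids than every perfect coloring.
\item For supernodes of any size $S$ and grids with sides at least $2\sqrt S$, we find the optimum up to a constant factor.
When the sides are $\omega(\sqrt S)$ and there are $o(\sqrt S)$ supernodes, we also find the constant (Theorem~\ref{general}).
\item On the grids of \cite{source}, a perfect coloring with $4\times4$ blocks exists exactly when
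there are at least $48$ supernodes (Theorem~\ref{four}).
\end{itemize}
Like the guarantee in \cite{source}, ours concern the D-links. We make no claim about the links inside a supernode,
which may limit the overall throughput.

\section{PERCS Architecture}
We use the model of \cite{source}. There are $k$ supernodes (written $n_s$ there), each with $S$ processors.
In PERCS, $S=128$ and $k\le512$, although our proofs do not need this limit on $k$.
Each pair of supernodes is joined by $n_d$ D-links of $10$ GB/s per direction.
Direct routing divides the traffic of the pair equally among them.

\section{Problem Statement}
The Halo job is the $P\times Q$ grid with wrap-around, where $PQ=Sk$.
Every task sends $1/4$ unit of data to each of its four neighbors.
The D-link loads depend only on which supernode receives each task.
So a \emph{mapping} $\pi$ is a coloring of the tasks with $k$ colors, each used exactly $S$ times.
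Its \emph{congestion} $\lambda(\pi)$ is the largest number of grid edges between two distinct colors.

{\bf Throughput Analysis: }The busiest D-link carries $\lambda(\pi)/(4n_d)$ units.
Throughput is measured per node of four processors, so the D-link throughput is
\[
\tau_{\rm D}(\pi)=160\,n_d/\lambda(\pi)\ \text{GB/s}.
\]

{\bf Mapping Problem: }Determine $\lambda^*=\min_\pi\lambda(\pi)$.

We call a grid \emph{admissible} if $S=128$, $P$ is a multiple of $32$, and $Q\ge64$ is a power of two.
Then $k$ is a multiple of $16$. The result of \cite{source} gives $\lambda^*\le8$ on admissible grids.

\section{Direct Routing}
\subsection{Principles}\label{principles}
In a perfect coloring with $\alpha\times\beta$ blocks, each color has $4S/(\alpha\beta)$ distinct neighboring colors.
None is the color itself, which would then occur twice among them. Hence
\begin{equation}\label{barrier}
\frac{4S}{\alpha\beta}\le k-1,\qquad\text{and so}\qquad \lambda=\max\{\alpha,\beta\}\ge2\sqrt{S/(k-1)}.
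\end{equation}
Small blocks spread the load, but they cut edges throughout the grid.
We instead start from $k$ compact regions and recolor only a wall of thickness one between them.
This roughly doubles the number of cut edges and lets us spread them over all pairs of colors.
Euler's formula shows that, for large $k$, the doubling cannot be avoided.

\subsection{Mapping Strategies for Halo}
\begin{theorem}\label{exact}
On every admissible grid other than $32\times512$,
\[
\lambda^*=\begin{cases}5&\text{if }k=16,\\ 3&\text{if }k=32,\\ 2&\text{if }48\le k\le112,\\ 1&\text{if }k\ge128.\end{cases}
\]
On the $32\times512$ grid, which has $k=128$, we have $\lambda^*\in\{1,2\}$.
\end{theorem}

Table~\ref{compare} lists the resulting throughputs. Its second line follows from (\ref{barrier}),
because $\alpha\beta$ must divide $128$.

\begin{table}[h]
\centering
\begin{tabular}{|l||c|c|c|c|c|}
\hline
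Supernodes $k$ & 16 & 32 & 48--112 & 128 & 144--512\\ \hline\hline
Mod-coloring \cite{source} & 20 & 20 & 20 & 20 & 20\\
Upper limit for perfect colorings & 20 & 20 & 40 & 40 & 80\\
Optimum (Theorem~\ref{exact}) & 32 & $160/3$ & 80 & 160 (*) & 160\\ \hline
\end{tabular}
\caption{D-link throughput on admissible grids, in units of $n_d$ GB/s. (*) For $32\times512$ we prove only that it is at least $80$.}
\label{compare}
\end{table}

\begin{theorem}\label{general}
Let $S\ge2$, $PQ=Sk$ and $2\sqrt S\le P\le Q$. Then, with absolute implied constants,
\[
\frac{8\sqrt S}{k-1+\sqrt{6(k-1)}}\ \le\ \lambda^*\ \le\
\Bigl(8+O\bigl(S/P^2\bigr)\Bigr)\frac{\sqrt S}{k}+O\Bigl(1+\bigl(\sqrt S/k\bigr)^{1/2}\Bigr).
\]
In particular, $\lambda^*=\Theta(1+\sqrt S/k)$. If $P/\sqrt S\to\infty$ and $k=o(\sqrt S)$, then $\lambda^*=(8+o(1))\sqrt S/k$.
\end{theorem}

The last assertion uses $k\ge P^2/S\to\infty$.
By (\ref{barrier}), perfect colorings on these grids lose a factor $\Omega(\sqrt k)$ whenever $k\le\sqrt S$.
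Our third result answers the question of \cite{source} as it was posed.

\begin{theorem}\label{four}
An admissible grid has a perfect coloring with $4\times4$ blocks if and only if $k\ge48$.
\end{theorem}

We outline the arguments here. The appendices contain the complete proofs.

\subsubsection*{Proof Sketch of Theorems \ref{exact}--\ref{four}}
Contracting the monochromatic components of a mapping gives a graph on the torus.
Few pairs of large components can be adjacent in this graph, and each pair shares at most $\lambda$ edges.
Thus most of the boundary of a large component faces small components.
This gives the lower bound of Theorem~\ref{general}. Two finer counts give the remaining lower bounds of
Theorem~\ref{exact} (Appendix~\ref{lower}).

For the general upper bound, we cut the walls between nearly square regions into short strips and
color them along a zigzag sequence modulo $k$ (Appendix~\ref{walls}).
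For $S=128$, we use periodic patterns whose colors form an abelian group.
Their congestion can be read from a short list of differences (Appendix~\ref{periodic}).

{\it Remark: }We leave open the $32\times512$ grid, and the placement of tasks inside the supernodes.

\appendix
\section{Lower Bounds}\label{lower}
Throughout, $S\ge2$ and $2\sqrt S\le P\le Q$. Admissible grids satisfy this, after transposition if necessary.
The \emph{perimeter} $\partial X$ of a set of tasks is the number of edges leaving it.
The first lemma is a standard isoperimetric estimate (compare \cite{bl}).

\begin{lemma}\label{iso}
If $|X|\le S$, then $\partial X\ge4\sqrt{|X|}$.
\end{lemma}
{\it Proof.} A row or column that meets $X$ without being contained in it contributes at least two edges.
Suppose $X$ contains no full row or column, and meets $r$ rows and $c$ columns.
Then $\partial X\ge2(r+c)\ge4\sqrt{rc}\ge4\sqrt{|X|}$.
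If $X$ contains full lines in exactly one direction, then $\partial X\ge2P\ge4\sqrt S$.
If it contains full lines in both directions, it meets every line.
At most a quarter of the lines in each direction are full, as $|X|\le PQ/4$.
Hence $\partial X\ge\frac32(P+Q)\ge4\sqrt S$. \qed

\medskip
Fix a mapping of congestion at most $\lambda$. A \emph{component} is a connected component of a color class.
Let $H$ be the simple graph that records which components are adjacent.
It is a minor of the grid, so it embeds in the torus. By Euler's formula,
\begin{equation}\label{euler}
\text{any $n$ components span at most $3n$ edges of $H$.}
\end{equation}
Adjacent components have different colors, so they share at most $\lambda$ grid edges.

\begin{lemma}\label{lb}
$\lambda\ge8\sqrt S\big/\bigl(k-1+\sqrt{6(k-1)}\bigr)$.
\end{lemma}
{\it Proof.} For a component $U$ put $x_U=\sqrt{|U|/S}\le1$, so that $\sum_Ux_U^2=k$.
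For an edge $UV$ of $H$, let $e_{UV}$ be the number of grid edges between $U$ and $V$, and let $y_{UV}=\min\{x_U,x_V\}$.
The total number of cut edges is $C=\sum e_{UV}\le\lambda k(k-1)/2$.
Apply (\ref{euler}) to the components with $x_U^2>t$ and integrate over $t\in[0,1]$.
This gives $\sum y_{UV}^2\le3k$. By Lemma~\ref{iso} and the Cauchy--Schwarz inequality,
\[
4k\sqrt S\le\sum_Ux_U\,\partial U=\sum_{UV}e_{UV}(x_U+x_V)\le C+\sum_{UV}e_{UV}y_{UV}\le C+\sqrt{3\lambda kC}.
\]
Substituting the bound on $C$ gives $4\sqrt S\le\lambda\bigl((k-1)/2+\sqrt{3(k-1)/2}\bigr)$. \qed

\begin{lemma}\label{one}
If $\lambda=1$, then $k-1\ge12(\sqrt{S+4}-2)$.
\end{lemma}
{\it Proof.} Each unit square of the grid has $0$, $1$ or $4$ monochromatic edges.
Indeed, three is impossible, and with exactly two the other two edges would join the same pair of colors.
Let $m_a$ count the squares whose four corners have color $a$.
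Let $t_a$ count those with exactly one monochromatic edge, this edge having color $a$.
There are $Sk$ squares, so $m_a+t_a\le S$ for some color $a$.

View the $m_a$ squares as a vertex set in the dual grid, which is also a $P\times Q$ torus.
Each of its boundary edges crosses a monochromatic edge of color $a$ into a square counted by $t_a$.
No such square is entered twice, so $t_a\ge4\sqrt{m_a}$ by Lemma~\ref{iso}.
Thus $\sqrt{m_a}\le\sqrt{S+4}-2$, which gives $S-m_a\ge4(\sqrt{S+4}-2)$.
Color $a$ spans $(4m_a+t_a)/2$ edges. Its perimeter is therefore $4S-4m_a-t_a\ge3(S-m_a)$,
and this is at most $k-1$. \qed

\begin{lemma}\label{sixteen}
If $S=128$ and $k=16$, then $\lambda^*\ge5$.
\end{lemma}
{\it Proof.} Suppose the congestion is at most $4$. The components of one color have even perimeters, each at least $4$,
with sum at most $60$. By Lemma~\ref{iso}, their squares sum to at least $2048$.
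The largest perimeter $p$ satisfies $60p\ge2048$ and $p^2+(60-p)^2\ge2048$, so $p\ge42$.
Call this component \emph{major} and the others \emph{minor}.

By (\ref{euler}), at most $48$ pairs of major components are adjacent.
So at least $16\cdot42-2\cdot48\cdot4=288$ grid edges join major to minor components.
But the minor perimeters sum to at most $16\cdot18=288$. Equality therefore holds throughout.
There are $48$ adjacent major pairs, and each color has major perimeter $42$ and total minor perimeter $18$.

A major component now has at most $\lfloor42^2/16\rfloor=110$ tasks, so the minor components of its color have at least $18$.
Two or more minor components would hold at most $(14^2+4^2)/16<18$ tasks.
Hence $H$ has exactly $32$ vertices. It has at least $48+288/4=120$ edges, contradicting (\ref{euler}). \qed

\medskip
Take $S=128$. Lemma~\ref{sixteen} covers $k=16$. For $k=32$, Lemma~\ref{lb} gives $\lambda^*>2.02$.
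Lemma~\ref{one} gives $\lambda^*\ge2$ for $k\le114$. Finally, $\lambda^*\ge1$ because the grid is connected.
These are all the lower bounds in Theorem~\ref{exact}.

\section{Wall Coloring: The Upper Bound of Theorem \ref{general}}\label{walls}
Put $s=\sqrt S$, $\varepsilon=S/P^2$ and $\ell=\lceil\sqrt{s/k}\,\rceil$.
We construct a mapping of congestion at most $8s/k+O(s\varepsilon/k+\ell)$.
Every mapping has congestion at most $4S$, so we may assume that $S$ exceeds a suitable absolute constant.

{\bf Regions: }We begin with a stripe decomposition, in the manner of \cite{cm}.
Let $r=\lfloor P/s\rfloor\ge2$, and note that $k\ge r^2$.
Write $k=n_1+\dots+n_r$ with each $n_i\in\{\lfloor k/r\rfloor,\lceil k/r\rceil\}$.
Cut the row-major order of the tasks into \emph{bands} of sizes $n_iS$.
Then cut the column-major order of band $i$ into $n_i$ \emph{regions} of $S$ tasks.

Let $h=n_iS/Q$. Each column of band $i$ has $\lfloor h\rfloor$ or $\lceil h\rceil$ tasks, and only the first and last rows
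of the band can be incomplete. We have $|h-P/r|\le S/P\le s/2$ and $0\le P/r-s\le s/r\le\min\{s/2,2S/P\}$. Hence
\[
s/2\le h\le2s,\qquad h+S/h=2s+(h-s)^2/h=2s+O(s\varepsilon).
\]
Each region of the band contains one rectangle and is contained in another, both with $h+O(1)$ rows and $S/h+O(1)$ columns.
It does not wrap around, since $h\le3P/4$ and $S/h\le Q/2$.
It is the intersection of a row-major interval and a column-major interval.
So it meets every row and column in an interval, and its outline has $O(1)$ straight sides.
Its south- and east-facing sides have total length $2s+O(s\varepsilon+1)$, and so do its north- and west-facing sides.
Regions have area $s^2$ and diameter $O(s)$, so each touches $O(1)$ others.

{\bf Strips: }The tasks of a region that lie along one south- or east-facing side form a \emph{segment}.
Every edge between two regions has an endpoint in a segment.
Discard from the segments each task that lies in, or is adjacent to, another segment of any region.
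This discards $O(1)$ tasks per region. Indeed, two perpendicular or collinear segments interfere in $O(1)$ tasks.
Parallel segments in adjacent lines interfere only where a region has thickness one, and this can occur only in its first or last row or column.

What remains is $O(1)$ straight \emph{runs} per region, and no two runs in the grid touch.
Cut each run into consecutive \emph{strips} of $\ell$ tasks, leaving fewer than $\ell$ over.
If region $R$ has $M_R$ strips, then $\ell M_R=2s+O(s\varepsilon+\ell)$.
Let $M=\max_RM_R$, and note that $M/k=O(\ell)$.

Give $R$ a further $M-M_R$ disjoint sets of $\ell$ tasks, called \emph{fillers}.
Choose all these tasks pairwise nonadjacent and at distance at least three from the outside of $R$.
This is possible because $O(s\varepsilon+\ell)=O(s)$ tasks are needed and $\Omega(s^2)$ are available.
Number the strips and fillers of $R$ from $0$ to $M-1$, consecutively along each run and with the fillers last.
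The rest of $R$ is its \emph{core}.

{\bf Colors: }Index the regions by $\Z_k$.
Let $\sigma_0,\dots,\sigma_{k-1}$ be Walecki's zigzag ordering $0,1,-1,2,-2,\dots$ of $\Z_k$, and extend it with period $k$.
For $1\le j<k$ we have $\sigma_j-\sigma_{j-1}=\pm j$. So for any $d$, at most three steps in a period equal $\pm d$.
In region $a$, give the core color $a$, and give strip or filler $j$ color $a+\sigma_j$.
Each color receives one core and one set with each number $j$. It therefore has exactly $S$ tasks.

{\bf Congestion: }Fix colors $a\ne b$. The edges between them are of three kinds.
\begin{itemize}
\item \emph{Both ends lie in cores.} One end is a discarded or left-over segment task of region $a$ or $b$.
There are $O(\ell)$ such edges.
\item \emph{Neither end lies in a core.} The edge is the unique one between consecutive strips $j-1$ and $j$ of a run,
and $\sigma_j-\sigma_{j-1}=\pm(a-b)$. Each such $j$ allows at most two regions.
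This gives at most $6\lceil M/k\rceil=O(\ell)$ edges.
\item \emph{Exactly one end lies in a core.} Suppose it is the core of region $a$, and call this region $R$.

The strips of $R$ with color $b$ contribute at most $(\ell+2)\lceil M/k\rceil$ edges,
which is $2s/k+O(s\varepsilon/k+\ell)$.
Its fillers contribute at most $4\ell\lceil(M-M_R)/k\rceil=O(s\varepsilon/k+\ell)$.

Now consider strips of other regions. Apart from $O(1)$ edges at the ends of runs,
their edges enter $R$ through its north- and west-facing sides, one edge per task.
These tasks form $O(1)$ stretches of runs, of total length at most $2s+O(s\varepsilon+1)$.
A stretch of length $L$ has at most $\ell\lceil L/(\ell k)\rceil\le L/k+\ell$ tasks of color $b$.
So these strips also contribute at most $2s/k+O(s\varepsilon/k+\ell)$ edges.
\end{itemize}
The third count applies once to each of the two cores. The total is at most $8s/k+O(s\varepsilon/k+\ell)$.
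Together with Lemma~\ref{lb}, this proves Theorem~\ref{general}. \qed

\section{Periodic Colorings: Proofs of Theorems \ref{exact} and \ref{four}}\label{periodic}
We use the classical difference method, in the form familiar from Rosa's graph labelings~\cite{rosa}.
Coordinates are (row, column), starting at $0$.
Let the \emph{tile} $T(\alpha,\beta,\gamma,\delta)$ be the $\alpha\times\beta$ rectangle with its top right $\gamma\times\delta$ corner removed. Put
\[
u=(\alpha,\delta),\qquad v=(\gamma,\beta),\qquad w=u-v.
\]
The translates of $T$ by $\Lambda=\Z u+\Z v$ form the usual tiling of the plane by L-shapes.
The tile $T+u$ lies below $T$, the tile $T+v$ lies to its right, and the bottom left corner of $T$ fills the notch of $T+w$.
All our tiles have $\alpha\beta-\gamma\delta=128$ cells.

Suppose $\Lambda$ contains $(P,0)$ and $(0,Q)$. Its quotient $G$ by these two vectors has order $k$, and we take $G$ as the set of colors.
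Below, we specify $G$ by a group of order $k$ and the images of $u$ and $v$.
In each case the images generate the group and send $(P,0)$ and $(0,Q)$ to zero, so the group is indeed $G$.

A \emph{pattern} gives each cell $t\in T$ a label $\phi(t)$, which is $0$, $w$, or a signed symbol.
Once the symbols have values in $G$, we give task $t+g$ the color $\phi(t)+g$, for each $g\in G$.
Every color is then used $128$ times.
The color difference along an edge is a formal expression in $u$, $v$ and the symbols.
Up to sign, it depends only on the $\Lambda$-orbit of the edge.
We list the differences that are not identically zero. The \emph{weight} of a difference is the number of orbits that have it.

\begin{lemma}\label{diff}
Suppose no listed difference is zero in $G$. Suppose also that each class $\{\Delta,-\Delta\}\subseteq G$ receives total weight
at most $\lambda$, and at most $\lambda/2$ if $\Delta=-\Delta$.
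Then the pattern gives congestion at most $\lambda$ on the $P\times Q$ grid.
It does so also on every $P'\times Q'$ grid with $P\mid P'$ and $Q\mid Q'$.
\end{lemma}
{\it Proof.} An orbit with difference $\Delta$ consists of one edge with colors $(g,g+\Delta)$ for each $g\in G$.
Form a multiset that contains $\Delta$ and $-\Delta$ for every listed orbit.
The number of edges between colors $g\ne g'$ is the multiplicity of $g-g'$, which is at most $\lambda$.

The group $G'$ of the larger grid maps onto $G$. Lift the values of the symbols arbitrarily.
The new multiset projects onto the old one, so its multiplicities are also at most $\lambda$. \qed

\medskip
We call the larger grid a \emph{multiple} of the smaller one, and we transpose grids freely.
In a product of two cyclic groups, $x_y$ denotes $(x,y)$. Values of differences are shown up to sign.

\subsection{Systems with $16\le k\le112$}
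Use $T(12,12,4,4)$, for which $(32,0)=3u-v$ and $(0,32)=3v-u$.
The three patterns are shown below. A dot has label $0$, and the cells marked {\tt A}, {\tt B}, {\tt C} have labels $-A$, $-B$, $-C$.

\begin{center}
\begin{minipage}{3.6in}
\begin{verbatim}
Congestion 5   Congestion 3   Congestion 2

........       ........       AAB.....
........       ........       A.......
........       ........       C.......
........       d.......       ........
............   d...........   ............
c...........   c...........   ............
c...........   c...........   ............
c...........   c...........   ............
w...........   wee.........   d...........
w...........   www.........   we.........c
wwwwaaa.....   www.........   wwf........a
wwwwaaa.....   wwwwaaabb...   www......baa
\end{verbatim}
\end{minipage}
\end{center}
The edges between tiles are as follows. For $0\le j\le7$, cell $(11,j+4)$ meets cell $(0,j)$ of $T+u$,
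and cell $(j+4,11)$ meets cell $(j,0)$ of $T+v$.
For $0\le j\le3$, cells $(8+j,0)$ and $(11,j)$ meet the dotted cells $(j,7)$ and $(4,8+j)$ of $T+w$, respectively.

{\bf Congestion 5: }For $32\times64$, take $G=\Z_{16}$, $u=1$, $v=3$, $a=6$ and $c=9$.
\[
\begin{array}{l|ccccccccc}
\text{difference}&u&v&w&a&c&a-u&c+v&a-w&c-w\\ \hline
\text{weight}&5&5&5&5&4&3&3&2&1\\
\text{value}&1&3&2&6&7&5&4&8&5
\end{array}
\]
Lemma~\ref{diff} applies with $\lambda=5$.

{\bf Congestion 3: }For $32\times128$, take $G=\Z_{32}$, $u=1$, $v=3$ and $(a,b,c,d,e)=(10,15,4,-8,11)$.
For $64\times64$, take $G=\Z_{16}\times\Z_2$, $u=1_0$, $v=3_1$ and $(a,b,c,d,e)=(12_1,5_0,6_1,6_0,1_1)$.
The differences of weight $3$ are
\[
\begin{array}{l|ccccccccccc}
&u&v&w&a&a-u&b&c&c+v&d&e&e-w\\ \hline
32\times128&1&3&2&10&9&15&4&7&8&11&13\\
64\times64&1_0&3_1&2_1&4_1&5_1&5_0&6_1&7_0&6_0&1_1&3_0
\end{array}
\]
and the others are
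\[
\begin{array}{l|cccccc}
&b-u&d+v&a-w&c-w&a-b&c-d\\ \hline
\text{weight}&2&2&1&1&1&1\\
32\times128&14&5&12&6&5&12\\
64\times64&4_0&7_1&2_0&8_0&7_1&0_1
\end{array}
\]
Lemma~\ref{diff} applies with $\lambda=3$.

{\bf Congestion 2: }The differences of weight $2$ are
\[
u,v,w;\quad a,a-u,a-v,b,c;\quad A,A-u,A-v,B,C;\quad d,d-w,e,e-w,f,f-w.
\]
Those of weight $1$ are $b-u,\ a-b,\ c-v,\ a-c$ and $B-u,\ A-B,\ C-v,\ A-C$. Use these values:
\[
\begin{array}{l|l|l|l|l|l}
\text{grid}&G&u,v&a,b,c&A,B,C&d,e,f\\ \hline
96\times64&\Z_{48}&9,11&17,16,18&-4,19,21&3,12,20\\
32\times256&\Z_{64}&1,3&11,6,7&27,14,15&16,17,20\\
160\times64&\Z_{80}&17,19&22,21,23&35,26,27&10,11,28\\
224\times64&\Z_{112}&25,27&30,29,31&43,34,35&10,11,20\\
64\times128&\Z_{32}\times\Z_2&1_0,3_1&11_0,6_0,7_0&15_1,11_1,9_0&1_1,12_1,13_1
\end{array}
\]
In the order listed, the differences evaluate as follows.
{\footnotesize
\[
\begin{array}{l|l|l}
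\text{grid}&\text{weight }2&\text{weight }1\\ \hline
96\times64&9,11,2;\ 17,8,6,16,18;\ 4,13,15,19,21;\ 3,5,12,14,20,22&7,1,7,1;\ 10,23,10,23\\
32\times256&1,3,2;\ 11,10,8,6,7;\ 27,26,24,14,15;\ 16,18,17,19,20,22&5,5,4,4;\ 13,13,12,12\\
160\times64&17,19,2;\ 22,5,3,21,23;\ 35,18,16,26,27;\ 10,12,11,13,28,30&4,1,4,1;\ 9,9,8,8\\
224\times64&25,27,2;\ 30,5,3,29,31;\ 43,18,16,34,35;\ 10,12,11,13,20,22&4,1,4,1;\ 9,9,8,8\\
64\times128&1_0,3_1,2_1;\ 11_0,10_0,8_1,6_0,7_0;\ 15_1,14_1,12_0,11_1,9_0;&5_0,5_0,4_1,4_0;\\
&1_1,3_0,12_1,14_0,13_1,15_0&10_1,4_0,6_1,6_1
\end{array}
\]}%
No class has weight above $2$, and no value is its own negative. So Lemma~\ref{diff} applies with $\lambda=2$.
Up to transposition, this covers all admissible grids with $k=48,64,80,112$.
Those with $k=96$ are multiples of $96\times64$. The exceptional grid $32\times512$ is a multiple of $32\times256$.

\subsection{Systems with $k=128$}
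Use $T(10,13,2,1)$, for which $(128,0)=13u-v$ and $(0,64)=5v-u$.
Label cells $(9,0),\dots,(9,12)$ by $z_0,\dots,z_{12}$, and cells $(8,12),\dots,(2,12)$ by $z_{13},\dots,z_{19}$.
The remaining $9\times12$ core has label $0$.
All differences have weight $1$. The $41$ \emph{core differences} are
\[
w;\quad z_0,\,z_0-w;\quad z_i,\,z_i-u\ \ (1\le i\le11);\quad z_{12}-u,\,z_{12}-v;\quad z_i,\,z_i-v\ \ (13\le i\le19).
\]
The $20$ \emph{steps} are $z_{i+1}-z_i$ for $0\le i\le18$, and $z_{19}+w-z_0$. In both cases below, $G=\Z_{128}$.
\begin{itemize}
\item For $128\times128$, take $u=1$, $v=13$ and
\[
z=(44;\ 34,49,36,53,32,55,-62,-46,-60,59,51;\ 58;\ 40,41,39,42,38,43,37).
\]
The core differences are $12$ and $24,\dots,63$. The steps are
\[
10,15,13,17,21,23,11,16,14,9,8,7,18,1,2,3,4,5,6,19.
\]
\item For $256\times64$, take $u=5$, $v=1$ and
\[
z=(-35;\ -46,49,-48,-50,63,-52,47,59,45,61,43;\ 42;\ -24,10,-26,6,23,-7,21).
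\]
The core differences are $4,\dots,10$; $20,\dots,27$; $35$; $37,\dots,59$; $61$; $63$. The steps are
\[
11,33,31,2,15,13,29,12,14,16,18,1,62,34,36,32,17,30,28,60.
\]
\end{itemize}
In each case the $61$ values are distinct members of $\{1,\dots,63\}$, so the congestion is $1$.

\subsection{Systems with $k\ge144$}
Use the rectangle $T(8,16,0,0)$. Then $G=\Z_{P/8}\times\Z_{Q/16}$, $u=1_0$ and $v=0_1$.
Label cells $(7,0),\dots,(7,14)$ by $z_1,\dots,z_{15}$. Label both $(7,15)$ and $(6,15)$ by $z_{16}$,
and cells $(5,15),\dots,(0,15)$ by $z_{17},\dots,z_{22}$. The rest has label $0$.

All differences again have weight $1$. The core differences are $z_i,z_i-u$ for $i\le15$ and $z_i,z_i-v$ for $i\ge16$.
The steps are $z_{i+1}-z_i$ for $1\le i\le21$, followed by $z_1+v-z_{16}$ and $z_{22}+u-z_{16}$.
\begin{itemize}
\item For $32m\times64$ with $m\ge9$, we have $G=\Z_{4m}\times\Z_4$. Take
\begin{align*}
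z:\ &11_0,8_1,10_2,14_3,8_0,10_3,14_2,17_3,16_0,11_1,17_2,16_1,18_1,13_0,13_1;\\
&7_3,8_3,11_3,15_3,14_1,9_1,12_3;\\
\text{steps}:\ &3_3,2_1,4_1,6_3,2_3,4_3,3_1,1_3,5_3,6_1,1_1,2_0,5_1,0_1,6_2,1_0,3_0,4_0,1_2,5_0,3_2,4_2,6_0.
\end{align*}
The core differences are $18_1$ and all $x_y$ with $7\le x\le17$ except $17_0$.
When $m=9$, the negative of $18_1$ is $18_3$, which does not occur.
\item For $32m\times128$ with $m\ge5$, we have $G=\Z_{4m}\times\Z_8$. Take
\begin{align*}
z:\ &7_7,9_1,7_6,9_2,7_5,9_3,7_4,9_4,6_3,9_5,6_2,9_6,6_1,9_7,6_0;\ 7_1,7_3,4_3,5_7,4_5,5_5,4_0;\\
\text{steps}:\ &2_2,2_3,\dots,2_7,2_0,\ 3_1,3_2,\dots,3_7,\ 1_1,0_2,3_0,1_4,1_2,1_0,1_5,0_1,2_1.
\end{align*}
The core differences are all $x_y$ with $4\le x\le9$ except $4_1,4_6,8_0,9_0$.
\item For $96\times256$, we have $G=\Z_{12}\times\Z_{16}$. Take
\begin{align*}
z:\ &3_0,4_{15},3_1,4_{14},\dots,3_6,4_9,3_7;\ 5_{15},5_{12},5_5,5_9,4_8,4_3,4_5;\\
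\text{steps}:\ &1_{15},1_{14},\dots,1_2,\ 2_8,0_3,0_7,0_4,1_1,0_5,0_2,2_{14},0_6.
\end{align*}
The core differences are $2_0,\dots,2_7$, the $3_y$ with $y\ne8$, the $4_y$ with $y\notin\{0,1,6\}$,
and the $5_y$ with $y\in\{4,5,8,9,11,12,14,15\}$.
\item For $1024\times32$, we have $G=\Z_{128}\times\Z_2$. Take
\begin{align*}
z:\ &5_0,47_0,8_0,44_0,\dots,23_0,29_0,26_0;\ 50_1,51_0,53_1,56_0,60_1,55_0,48_1;\\
\text{steps}:\ &42_0,39_0,\dots,3_0,\ 24_1,1_1,2_1,3_1,4_1,5_1,7_1,45_0,1_0.
\end{align*}
The core differences are the $x_0$ with $4\le x\le47$ and $3\nmid x$, and both $x_0$ and $x_1$ for $x\in\{48,50,51,53,55,56,60\}$.
\end{itemize}
In each case the $67$ differences are distinct up to sign, and none is its own negative. So the congestion is $1$.

Now consider an admissible grid with $P=32m$ and $k\ge144$.
If $Q=64$, then $m\ge9$ and the first case applies.
Otherwise the grid is a multiple of $32m\times128$ if $m\ge4$, of $96\times256$ if $m=3$,
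of $64\times256$ if $m=2$, and of $32\times1024$ if $m=1$.
Each of these has a pattern of congestion $1$ above, so Lemma~\ref{diff} applies.
Together with Appendix~\ref{lower}, this proves Theorem~\ref{exact}. \qed

\subsection{Perfect Colorings with $4\times4$ Blocks}
By (\ref{barrier}), such a coloring needs $k\ge33$. On an admissible grid this means $k\ge48$.

Conversely, divide $T(8,16,0,0)$ into two rows of four blocks, labeled $a_1,\dots,a_4$ and $b_1,\dots,b_4$.
Put $a_5=a_1+v$ and $b_5=b_1+v$. For $1\le i\le4$, the differences are
$a_{i+1}-a_i$, $b_{i+1}-b_i$, $b_i-a_i$ and $b_i-a_i-u$, each of weight $4$. Use these values:
\[
\begin{array}{l|l|l}
&32m\times64\ \ (m\ge3)&256\times32\\ \hline
G&\Z_{4m}\times\Z_4&\Z_{32}\times\Z_2\\
a_i&0_0,2_0,4_2,3_2&0_0,1_0,3_0,6_0\\
b_i&5_0,7_1,9_0,8_1&11_0,12_1,16_0,19_1\\ \hline
a_{i+1}-a_i&2_0,2_2,1_0,3_1&1_0,2_0,3_0,6_1\\
b_{i+1}-b_i&2_1,2_3,1_3,3_0&1_1,4_1,3_1,8_0\\
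b_i-a_i&5_0,5_1,5_2,5_3&11_0,11_1,13_0,13_1\\
b_i-a_i-u&4_0,4_1,4_2,4_3&10_0,10_1,12_0,12_1
\end{array}
\]
The $16$ differences are distinct up to sign, and none is its own negative.
So on these grids and their multiples, adjacent blocks have different colors, and the congestion is at most $4$ by Lemma~\ref{diff}.
Two colors therefore share at most one pair of adjacent blocks, and the coloring is perfect.
Every admissible grid with $k\ge48$ is a multiple of $32m\times64$ with $m\ge3$, of $64\times128$, or of $32\times256$.
The last two are transposes of grids in the table. This proves Theorem~\ref{four}. \qed

\end{document}
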